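\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\va}{\mathbf a}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}

\title{Linear $Q$-Functions Suffice for $\sqrt T$ Regret in\\ Leader-Follower and General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

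\begin{document}
\maketitle

\begin{abstract}
We study self-play in episodic general-sum Markov games in which a leader moves first at each step, a follower responds, and both are non-myopic. Ghosh (2022) proved that both players can achieve $\tO(\sqrt T)$ regret in $T$ steps when the rewards and the transition kernel are linear in known features. We show that the assumption on the dynamics can be dropped. It is enough that the $Q$-function of every joint policy is linear. Under this assumption alone, with bandit feedback and no simulator, we give a model-free algorithm with regret $\tO(\sqrt{d^5H^6T})$ for every player, where $d$ is the feature dimension and $H$ is the horizon. The result covers any number of players and any order of moves, including simultaneous moves. The bound does not depend on the numbers of states or actions, is polylogarithmic in the number of players, and degrades linearly under misspecification. We also show that two other extensions of tractable single-agent conditions force linear regret for exponentially many episodes, already in constant-sum games with $d\le 3$. The algorithm is optimistic separately at every state and joint action. It controls the resulting error with a matrix-valued test that can fail only $\tO(dH)$ times. Its running time is exponential in $d$.
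\end{abstract}

\section{Introduction}
In many sequential decision problems one agent acts after seeing what another has done. A platform posts a price and a seller chooses how much to supply, or a defender places a patrol and an attacker picks a target. Both actions affect the next state, and the agents have different rewards. When the state space is large, they must learn with function approximation.

\citet{ghosh} gave a regret guarantee for this leader-follower problem when both players are non-myopic. The regret of a player adds up, over all episodes, what it could have gained by best responding to the other player's current policy. Small regret for both therefore means that play stays close to a Nash equilibrium \emph{while the players explore}. The guarantee is $\tO(\sqrt{d^3H^3T})$, and it holds in linear MDPs, where the transition kernel factors through known features. Lemma~1 of that paper notes that all $Q$-functions are then linear. The analysis, however, needs much more than this lemma: the expectation of a nonlinear exploration bonus must be linear too. Going beyond linear MDPs, and going beyond two players, were left open.

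A model-free learner represents only $Q$-functions, so the natural assumption is the conclusion of that lemma. It is known as \emph{linear $q^\pi$-realizability}. It implies neither linear dynamics nor Bellman completeness \citep{zanette}. Even for one agent, polynomial sample complexity under this assumption was open until the work of \citet{weisz23}. Their method explores with policies that need not be near an equilibrium once a second player is present. This leads to the following question.
\begin{center}
\emph{Can all players of a general-sum Markov game achieve $\sqrt T$ regret\\ when only the $Q$-functions are assumed to be linear?}
\end{center}

\textbf{Our Contribution}: We show that they can.
\begin{itemize}[leftmargin=*]
\item We give a model-free algorithm with regret $\tO(\sqrt{d^5H^6T})$ for every player (Theorem~\ref{thm:main}). To our knowledge, no $\sqrt T$ bound was known under this assumption for general-sum games.
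\item The theorem allows $N$ players arranged in any number of levels. It thus covers several leaders and followers as well as simultaneous-move games. The dependence on $N$ is polylogarithmic, and there is none on the number of actions. An approximation error $\eta$ adds a term linear in $\eta$.
\item Conditions that suffice for one agent do not automatically suffice in games. Regret can be linear for $2^{\Omega(H)}$ episodes if linearity holds only for unilateral deviations from an equilibrium, or if it is replaced by closure under the max-min Bellman operator (Theorem~\ref{thm:lower}).
\item The main new tool is a test that controls \emph{pointwise} optimism without Bellman completeness. The optimistic parameter changes from one visited state to the next, so the accumulated error is not a linear function of any single parameter. We write it as the trace of an observable matrix. When that matrix is large, its rows give linear constraints that are valid for all players and all future policies.
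\end{itemize}
The result is statistical. Compared with \citet{ghosh}, the bound is larger by a factor $dH^{3/2}$, and the running time is exponential in $d$.

\textbf{Related Literature}: Games with linear dynamics were studied by \citet{xie} in the zero-sum case, by \citet{zhong} with myopic followers, and by \citet{ghosh}. \citet{ni} treat low-rank dynamics with unknown features. Model-free results for general function classes impose closure under suitable Bellman operators, both in zero-sum games \citep{jin22,huang} and in general-sum games \citep{xiong}. \citet{cui} and \citet{wang} give each player its own features. They bound the sample complexity of correlated or coarse correlated equilibria under completeness conditions on marginal $Q$-functions.

For one agent, linear $q^\pi$-realizability was first handled with a simulator \citep{lattimore}. \citet{weisz23} find an $\epsilon$-optimal policy online in $\tO(d^7H^{11}/\epsilon^2)$ steps, and \citet{mhammedi} gives an oracle-efficient algorithm. From these two papers we take the idea of enclosing the true parameters in an ellipsoid that shrinks when a vector-valued regression fails. Our test is different, and we do not skip states.

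Several other ingredients are borrowed. Chains of regression constraints on parameters come from \citet{zanette}. Playing an equilibrium of optimistic $Q$-tables follows \citet{liu}, and restricting parameters to a grid follows \citet{xie}. Replaying old policies to obtain fresh data appears in \citet{agarwal}, \citet{zw}, \citet{cui} and \citet{wang}. Counting phases by determinant doubling follows \citet{abbasi}.

\section{Leader-Follower MDP Game}
\textbf{The Model}: There are $N$ players with finite action sets, and a standard Borel state space. An episode has $H$ steps and starts from a state $x_1$ drawn from a fixed distribution. The players are divided into ordered \emph{levels}. At each step, a player sees the state and the current actions of all earlier levels. Players in the same level move simultaneously. We write $\va$ for the joint action and $z=(x,\va)$. Given $z_h$, the rewards $r_{1,h},\dots,r_{N,h}\in[0,1]$ and the next state $x_{h+1}$ are drawn from a kernel that may depend on $h$.

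The leader-follower game has $N=2$, with the leader $l$ in the first level and the follower $f$ in the second. A single level gives the usual simultaneous-move Markov game.

\textbf{Policy}: A \emph{plan} $s_m$ of player $m$ maps the actions that it sees in a step to an action of its own. A \emph{stage policy} $\sigma=(\sigma_m)_m$ gives each player a distribution over plans at each state. The players draw their plans independently, and the plans determine the joint action. For a function $F(x,\va)$, we write $F(x,\sigma)$ for its expectation under this draw. The stage policy $(s_m,\sigma_{-m})$ replaces the component of player $m$ by $s_m$. A \emph{joint policy} is a sequence $\pi=(\pi_1,\dots,\pi_H)$ of measurable stage policies.

\textbf{$Q$-function and Value function}: Let $Q^\pi_{m,h}(z)=\E_\pi[\sum_{i\ge h}r_{m,i}\mid z_h=z]$ and $V^\pi_{m,h}(x)=Q^\pi_{m,h}(x,\pi_h)$. When the others follow $\pi$, player $m$ faces an MDP. Its optimal values satisfy $V^{\dagger,\pi}_{m,H+1}=0$ and
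\begin{equation}\label{eq:br}
Q^{\dagger,\pi}_{m,h}(z)=\E\big[r_{m,h}+V^{\dagger,\pi}_{m,h+1}(x_{h+1})\mid z_h=z\big],\qquad
V^{\dagger,\pi}_{m,h}(x)=\max_{s_m}Q^{\dagger,\pi}_{m,h}\big(x,(s_m,\pi_{h,-m})\big).
\end{equation}
A Markov best response attains these values, and no history-dependent deviation does better. Hence $Q^{\dagger,\pi}_{m,h}$ is itself the $Q$-function of a joint policy. It depends only on $\pi_{h+1},\dots,\pi_H$.

\textbf{Information Structure}: We use the feedback model of \citet{ghosh}.
\begin{assum}\label{ass:info}
The kernel is unknown. The players run a common algorithm, which observes the states, actions and rewards along the episodes that are played.
\end{assum}

\textbf{Learning Metric}: There are $K$ episodes, and $T=KH$. Let $\pi^{(k)}$ be the joint policy of episode $k$.
\begin{definition}
The gap and the regret of player $m$ are
\[
\Gap_m(\pi)=\E\big[V^{\dagger,\pi}_{m,1}(x_1)-V^\pi_{m,1}(x_1)\big],\qquad \Reg_m(K)=\sum_{k=1}^K\Gap_m(\pi^{(k)}).
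\]
\end{definition}
\citet{ghosh} fixes $x_1$ and conditions the follower's regret on the leader's first action. In the leader-follower game our policies are deterministic, so the two definitions agree.

\textbf{Linear $Q$-functions}: Our only structural assumption is the following. Put $B=2H\sqrt d$.
\begin{assum}\label{ass:lin}
There are known features $\phi_h(z)\in\R^d$ with $\|\phi_h(z)\|\le1$ and a known $\eta\in[0,1]$ with this property. For every joint policy $\pi$ and all $m,h$, some $w$ with $\|w\|\le B$ satisfies
\[
\sup_z|Q^\pi_{m,h}(z)-\phi_h(z)^\top w|\le\eta .
\]
\end{assum}
The two norm bounds are a normalization. Suppose that the features are bounded and span $\R^d$. By John's theorem, after a change of coordinates their closed symmetric convex hull lies between the balls of radii $1/\sqrt d$ and $1$. Then $\|w\|\le\sqrt d\,\sup_z|\phi_h(z)^\top w|\le B$.

Linear MDPs satisfy the assumption with $\eta=0$, and the converse fails. For example, insert after each step of a linear MDP a waiting state that displays $z$, inherits its features, and ignores all actions. Postpone the rewards and the transition to the waiting step. The $Q$-functions remain linear, although the kernel can now have arbitrarily large rank.

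\section{Proposed Algorithm}
For a confidence level $p\in(0,1)$, set
\begin{equation}\label{eq:par}
\iota=\log\frac{20NdT}{p},\quad \lambda=16\iota,\quad \beta=26H\sqrt{d\iota}+2\eta\sqrt K,\quad \gamma=7\beta,\quad \rho=4\sqrt{d\iota}.
\end{equation}
Let $\cN$ be the set of points of the grid $(K\sqrt d)^{-1}\mathbb Z^d$ with norm at most $B$. Put $\phi_{H+1}=0$. Ties are broken by a fixed order.

The algorithm runs in phases. Phase $j$ builds a joint policy $\pi^j$ (Algorithm~\ref{alg:main}) and then plays it in a \emph{trial} of random length $n_j$ (Algorithm~\ref{alg:trial}). Across phases it maintains \emph{feasible sets} $\cW_{m,h}\subseteq\cN$ of parameters that have not been ruled out, and matrices $\Sigma_h$ that record the shape of these sets.

\begin{algorithm}[t]
\caption{Self-play with linear $Q$-functions}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\cW_{m,h}=\cN$ for $h\le H$, \ $\cW_{m,H+1}=\cC_{m,H+1}=\{0\}$, \ $\Sigma_h=B^{-2}I$ for all $h$.
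\FOR{phase $j=1,2,\dots$ (halt as soon as $K$ episodes have been played)}
\FOR{step $h=H,H-1,\dots,1$}
\STATE For each $i<j$, play $\pi^i$ for $n_i$ new episodes. Keep only their samples from step $h$.
\STATE Compute the regressions \eqref{eq:ls} and the confidence sets \eqref{eq:conf} of all players.
\STATE Define $\bar Q_{m,h}$ by \eqref{eq:qbar}, and let $\pi^j_h$ be a stage equilibrium \eqref{eq:stage}.
\ENDFOR
\STATE Run Algorithm~\ref{alg:trial} with $\pi^j$, and let $n_j$ be the number of episodes that it plays.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Trial of $\pi^j$}\label{alg:trial}
\begin{algorithmic}[1]
\FOR{$n=1,2,\dots$}
\STATE Play one episode of $\pi^j$, and update the statistics \eqref{eq:G} of every pair $(m,h)$.
\IF{$\|G\,\Sigma_{h+1}^{-1/2}\|_F>\gamma\sqrt n$ for some pair $(m,h)$}
\STATE Take one such pair and make a \emph{cut} at step $h+1$:
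\STATE \quad $\cW_{m',h+1}\leftarrow\{\theta\in\cW_{m',h+1}:\|g_{m'}+G\theta\|\le\gamma\sqrt n\}$ for every player $m'$,
\STATE \quad $\Sigma_{h+1}\leftarrow\Sigma_{h+1}+G^\top G/(\gamma^2n)$. \ End the trial.
\ELSIF{$\sum_{t\le n}\|\phi_h(z_{h,t})\|^2_{\Lambda_h^{-1}}\ge6$ for some $h$}
\STATE End the trial.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Building the policy}: Fix a phase and a step $h$, and suppose that $\pi_{h+1}=\pi^j_{h+1}$ has been built. Let $(z_\tau,(r_{m,\tau})_m,x'_\tau)$ be the samples from line~4, and put $\phi_\tau=\phi_h(z_\tau)$. We regress the rewards, and the next features under a stage policy $\sigma$:
\begin{equation}\label{eq:ls}
\Lambda_h=\lambda I+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad
\hat r_{m,h}=\Lambda_h^{-1}\sum_\tau\phi_\tau r_{m,\tau},\qquad
M_h^\sigma=\Lambda_h^{-1}\sum_\tau\phi_\tau\,\phi_{h+1}(x'_\tau,\sigma)^\top .
\end{equation}
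For $\theta\in\cN$, let $\sigma(m,\theta)$ be the greedy deviation of player $m$ from $\pi_{h+1}$. That is, at each state $x$ it uses the plan $s_m$ that maximizes $\phi_{h+1}(x,(s_m,\pi_{h+1,-m}))^\top\theta$. For $h=H$ we have $M_H^\sigma=0$, and $\sigma$ plays no role. The confidence set of player $m$ is
\begin{equation}\label{eq:conf}
\cC_{m,h}=\Big\{w\in\cW_{m,h}:\ \big\|w-\hat r_{m,h}-M_h^{\sigma(m,\theta)}\theta\big\|_{\Lambda_h}\le\beta\ \text{ for some }\theta\in\cC_{m,h+1}\Big\}.
\end{equation}
For each $w\in\cC_{m,h}$ we store one such $\theta$, called the \emph{successor} of $w$. If a confidence set is empty, the algorithm plays arbitrarily from then on. We will show that this is unlikely. The optimistic $Q$-function is
\begin{equation}\label{eq:qbar}
\bar Q_{m,h}(z)=\max_{w\in\cC_{m,h}}\phi_h(z)^\top w .
\end{equation}
At state $x$, the stage policy $\pi_h$ is a Nash equilibrium of the one-step game with payoffs $\bar Q_{m,h}(x,\cdot)$, chosen by a fixed Borel rule. Thus
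\begin{equation}\label{eq:stage}
\bar V_{m,h}(x):=\bar Q_{m,h}(x,\pi_h)\ \ge\ \bar Q_{m,h}\big(x,(s_m,\pi_{h,-m})\big)\quad\text{for all }m,\ s_m .
\end{equation}
We set $\bar V_{m,H+1}=0$. If each level has one player, we use the pure equilibrium given by backward induction. In the leader-follower game, the follower answers $a$ with the action $b(a)$ that maximizes $\bar Q_{f,h}(x,a,\cdot)$. The leader maximizes $\bar Q_{l,h}(x,a,b(a))$.

\textbf{Testing the policy}: Fix a pair $(m,h)$ and drop it from the notation. At the start of the trial, choose any anchor $\theta^\circ\in\cW_{m,h+1}$. Let $(z_t,(r_{m',t})_{m'},x'_t)$ be the sample from step $h$ of trial episode $t$, and put $\phi_t=\phi_h(z_t)$. Let $w_t$ attain the maximum in $\bar Q_{m,h}(z_t)$, let $\theta_t$ be its successor, and let $\sigma_t=\sigma(m,\theta_t)$. The observed prediction errors are
\begin{equation}\label{eq:err}
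e_t=(M_h^{\sigma_t})^\top\phi_t-\phi_{h+1}(x'_t,\sigma_t)\in\R^d,\qquad c_{m',t}=\phi_t^\top\hat r_{m',h}-r_{m',t}\in\R .
\end{equation}
We accumulate them with vector weights $y_t\in\R^{d+1}$:
\begin{equation}\label{eq:G}
y_t=\begin{pmatrix}1\\ \rho^{-1}\Sigma_{h+1}^{1/2}(\theta_t-\theta^\circ)\end{pmatrix},\qquad
G=\sum_{t\le n}y_te_t^\top,\qquad g_{m'}=\sum_{t\le n}y_tc_{m',t}.
\end{equation}
A trial ends when $G$ is large or when the policy has visited enough new features.

All functions are evaluated only at observed states. If each level has one player, the running time is polynomial in $T$, $N$, the number of joint actions, and $|\cN|\le(5dT)^d$. Otherwise a solver for the one-step games is also needed.

\section{Analysis}
\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:info} and~\ref{ass:lin} hold, and run Algorithm~\ref{alg:main} with the parameters \eqref{eq:par}. There is an absolute constant $C$ such that, with probability at least $1-p$,
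\[
\max_m\Reg_m(K)\ \le\ \sum_{k=1}^K\max_m\Gap_m(\pi^{(k)})\ \le\ C\sqrt{d^5H^6T\iota^4}+C\,\eta\,d^2(H\iota)^{3/2}\,T .
\]
\end{theorem}
For $\eta=0$ the exponent of $T$ is optimal, since the model contains two-armed bandits. The number of players enters only through $\iota$.

Assumption~\ref{ass:lin} concerns all joint policies. The next theorem rules out two natural alternatives. In it, $a$ and $b$ denote the actions of the leader and the follower.

\begin{theorem}\label{thm:lower}
Let $H\ge4$, and consider either of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item There is a subgame-perfect equilibrium $\pi^*$ such that all $Q^\pi_{m,h}$ are linear whenever at least one of the two players follows $\pi^*$.
\item For all $h$ and $\theta$, the function $z\mapsto\E[r_{l,h}+\max_a\min_b\phi_{h+1}(x_{h+1},a,b)^\top\theta\mid z_h=z]$ is linear in $\phi_h$.
\end{enumerate}
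There is a finite family of deterministic constant-sum leader-follower games satisfying the condition, with two actions per player and common features of dimension at most $3$, such that every algorithm has $\E[\Reg_f(K)]\ge\frac18\min\{K,2^{H-4}\}$ on some game of the family.
\end{theorem}
For one agent, linearity under all unilateral deviations is Assumption~\ref{ass:lin}. The one-agent form of (b) is linear Bellman completeness, under which $\sqrt T$ regret is known \citep{zanette}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\subsection{Outline of the Proof}
Put $\zeta=\eta+1/K$. The \emph{true parameters} of player $m$ are those that represent a best response to some policy:
\[
\Theta_{m,h}=\Big\{u\in\cN:\ \sup_z|\phi_h(z)^\top u-Q^{\dagger,\pi}_{m,h}(z)|\le\zeta\text{ for some }\pi\Big\},\qquad\Theta_{m,H+1}=\{0\}.
\]
These sets are unknown, but they do not depend on the data. Define the backup
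\[
(\cT^\sigma_{m,h}u)(z)=\E\big[r_{m,h}+\phi_{h+1}(x_{h+1},\sigma)^\top u\mid z_h=z\big].
\]
Bellman completeness may fail on $\R^d$. It does hold on the true parameters.

\begin{lem}\label{lem:closure}
For every $u\in\Theta_{m,h+1}$ and every stage policy $\sigma$, there is a $w$ with $\|w\|\le B$ and $\sup_z|(\cT^\sigma_{m,h}u)(z)-\phi_h(z)^\top w|\le2\zeta$.
\end{lem}

We split the gap of the policy $\pi=\pi^j$ into an optimism term and a prediction term:
\begin{equation}\label{eq:split}
\Gap_m(\pi)=\underbrace{\E\big[V^{\dagger,\pi}_{m,1}(x_1)-\bar V_{m,1}(x_1)\big]}_{\mathrm{(I)}}+\underbrace{\E\big[\bar V_{m,1}(x_1)-V^\pi_{m,1}(x_1)\big]}_{\mathrm{(II)}}.
\end{equation}

\textbf{Uniform Concentration}: \citet{ghosh} observed that a small change in the follower's $Q$-function can change the leader's value by a constant, and used soft-max policies to obtain small covers. We need no such continuity. The data for step $h$ are collected after $\pi_{h+1}$ is fixed, so a union bound over $\cN$ suffices. Appendix~\ref{app:regret} defines the resulting event $\cE$, which has probability at least $1-p$.

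\begin{lem}\label{lem:opt}
On $\cE$, we have $\Theta_{m,h}\subseteq\cW_{m,h}$ at all times, no confidence set is empty, and $\mathrm{(I)}\le\zeta$ for every player and every policy $\pi^j$.
\end{lem}

\textbf{Why pointwise optimism?} A single agent can choose one parameter sequence that maximizes its initial value \citep{zanette,weisz23}. In a game, each player's choice changes the problem faced by the others, and such choices need not be mutually consistent. The pointwise maximum \eqref{eq:qbar} restores backward induction. Its price is that the parameter $\theta_t$ used at step $h+1$ depends on the pair $z_t$ visited at step $h$.

\textbf{Why a matrix test?} Apart from the usual confidence widths, step $h$ contributes at most $\sum_t(c_{m,t}+e_t^\top\theta_t)$ to the prediction error of a trial. By Lemma~\ref{lem:closure}, this sum is small if every $\theta_t$ equals one true parameter. But $\theta_t$ varies, so the sum can be large even when $\sum_tc_{m,t}$ and $\sum_te_t$ vanish. The average errors would then reveal nothing.

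The matrix $G$ records the correlation between $\theta_t$ and $e_t$. After rescaling, its lower block has trace $\sum_te_t^\top(\theta_t-\theta^\circ)$. Moreover, $y_t$ is determined by $z_t$, so $g_{m'}+Gu$ is small for every true parameter $u$ of every player $m'$. Hence either the prediction error is small, or we obtain a valid cut that doubles $\det\Sigma_{h+1}$. All players share the cut, which is why the number of cuts does not grow with $N$.

\begin{lem}\label{lem:cuts}
In every run, at most $3d\iota-1$ cuts are made at each step $h$. At all times, $\|\theta-\theta'\|_{\Sigma_h}\le\rho$ for all $\theta,\theta'\in\cW_{m,h}$.
\end{lem}

\begin{lem}\label{lem:gap}
On $\cE$, every policy that is played satisfies $\max_m\Gap_m(\pi^j)\le\kappa/\sqrt{n_j}$, where $\kappa=75\,dH\beta\sqrt\iota$.
\end{lem}

\textbf{Cost of replay}: Old policies are always replayed in full. This matters in a game, because the start of one equilibrium followed by the end of another can have a constant gap. By Lemma~\ref{lem:gap}, a policy with a large gap has a short trial, so it is also replayed only briefly. It remains to count the phases.

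\begin{lem}\label{lem:phases}
On $\cE$, the number of phases that begin is $J\le6dH\iota$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE$. Let $k_j$ be the total number of episodes in which $\pi^j$ is played, so that $\sum_jk_j=K$. Each later phase replays $\pi^j$ for at most $Hn_j$ episodes. Hence $k_j\le HJn_j$. By Lemma~\ref{lem:gap} and the Cauchy--Schwarz inequality,
\[
\sum_{k=1}^K\max_m\Gap_m(\pi^{(k)})\le\sum_{j:\,n_j\ge1}\frac{\kappa k_j}{\sqrt{n_j}}\le\kappa\sqrt{HJ}\sum_j\sqrt{k_j}\le\kappa J\sqrt T\le450\,d^2H^2\iota^{3/2}\beta\sqrt T .
\]
Substitute $\beta$ from \eqref{eq:par} and use $\sqrt{KT}=T/\sqrt H$.
\end{proof}

\begin{remark}
The proof uses the linearity of $Q^\pi_{m,h}$ only when player $m$ best responds from step $h+2$ onward. One cannot replace $h+2$ by $h+1$. For one agent that would leave only a linear optimal $Q$-function, for which there are exponential lower bounds \citep{weisz21}.
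\end{remark}

\section{Equilibrium Learning}
A joint policy is an \emph{$\epsilon$-Nash equilibrium} if $\Gap_m(\pi)\le\epsilon$ for all $m$. The length of a trial certifies the gap, so the algorithm can name a single such policy.

\begin{cor}\label{cor:pac}
Let $\hat\pi$ be the policy with the longest trial. With probability at least $1-p$, it is an $\epsilon$-Nash equilibrium for
\[
\epsilon=\tO\Big(\sqrt{d^5H^7/K}+\eta\,d^2H^{5/2}\Big).
\]
The policy is Markov and needs no correlation device. It is deterministic if each level has one player.
\end{cor}
For $\eta=0$, this gives an $\epsilon$-Nash equilibrium after $\tO(d^5H^7/\epsilon^2)$ episodes. In a constant-sum leader-follower game, the leader's part of $\hat\pi$ guarantees the Stackelberg value up to $2\epsilon$. In general-sum games we make no claim about the leader's optimal commitment.

\section{Conclusion and Future Work}
Linear $Q$-functions are enough for all players of a general-sum Markov game to learn with $\sqrt T$ regret. Linear dynamics, Bellman completeness and smooth policies are all unnecessary.

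Three questions remain. We do not know whether the guarantee for games can be achieved in time polynomial in $d$. We do not expect the exponents of $d$ and $H$ to be optimal. Finally, replay relies on a fixed initial distribution, and adversarial initial states would require another idea.

\appendix
\bigskip
\noindent\textbf{Notations}: We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $\|\cdot\|_F$ for the Frobenius norm. The index $\tau$ runs over replay samples, and $t$ over trial episodes. The phase index is omitted when it is clear. If the last trial is interrupted at episode $K$, its length $n_j$ is the number of episodes actually played.

\section{Preliminary Results}
There are at most $K$ phases, and $\sum_jn_j\le K$. In particular, each regression uses at most $K$ samples. The choices in \eqref{eq:par} give
\begin{equation}\label{eq:facts}
\log|\cN|\le d\iota,\qquad \zeta\le2,\qquad 2\zeta\sqrt K\le\beta,\qquad\gamma\ge3B,\qquad d\log_2(1+K^2)\le3d\iota-1 .
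\end{equation}
Rounding each coordinate toward zero moves a vector of norm at most $B$ to a point of $\cN$ within distance $1/K$. Therefore every function $Q^{\dagger,\pi}_{m,h}$ is within $\zeta$ of $\phi_h^\top u$ for some $u\in\Theta_{m,h}$. We also use that $\det(I+X)\ge1+\tr X$ for $X\succeq0$.

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
For $h=H$, the backup is the mean reward. It equals $Q^\pi_{m,H}$ for every $\pi$, so Assumption~\ref{ass:lin} applies.

Let $h<H$, and let $\pi$ witness that $u\in\Theta_{m,h+1}$. Let $\pi'$ play $\sigma$ at step $h+1$. At later steps, let player $m$ best respond while the others follow $\pi$. Then $Q^{\pi'}_{m,h+1}=Q^{\dagger,\pi}_{m,h+1}$, and so
\[
Q^{\pi'}_{m,h}(z)=\E\big[r_{m,h}+Q^{\dagger,\pi}_{m,h+1}(x_{h+1},\sigma)\mid z_h=z\big].
\]
This is within $\zeta$ of $(\cT^\sigma_{m,h}u)(z)$. Now apply Assumption~\ref{ass:lin} to $\pi'$.
\end{proof}

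\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
Fix the step and omit it. Suppose that $q$ cuts have been made there, and let $\theta,\theta'$ lie in the feasible set of the same player. Each cut was applied to that set, so its matrix satisfies $\|G(\theta-\theta')\|\le2\gamma\sqrt n$. Also $\|\theta-\theta'\|\le2B$. Hence
\begin{equation}\label{eq:diam}
\|\theta-\theta'\|_\Sigma^2\le4(1+q).
\end{equation}
If $q\le3d\iota-1$, the right side is at most $\rho^2$. In that case the weights in \eqref{eq:G} satisfy $\|y_t\|\le\sqrt2$.

We prove $q\le3d\iota-1$ by induction on the cuts. Suppose that it holds before a new cut. Then $\|y_t\|\le\sqrt2$ in this cut and in all earlier ones. For any $\sigma$, the Cauchy--Schwarz inequality gives
\[
\|(M^\sigma)^\top\phi_t\|\le\sum_\tau|\phi_\tau^\top\Lambda^{-1}\phi_t|\le\sqrt K\,\|\phi_t\|_{\Lambda^{-1}}\le\sqrt K .
\]
Thus $\|e_t\|\le2\sqrt K$ and $\|G\|_F^2\le8n^2K$. A cut after $n$ episodes therefore adds to $\Sigma$ a matrix of norm at most $8nK/\gamma^2$. The trial lengths sum to at most $K$, and $\gamma\ge3B$. So $B^2\Sigma\preceq(1+K^2)I$ after the new cut.

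On the other hand, each cut multiplies $\det\Sigma$ by at least $1+\|G\Sigma^{-1/2}\|_F^2/(\gamma^2n)>2$. Initially $B^2\Sigma=I$. The new number of cuts is thus at most $d\log_2(1+K^2)\le3d\iota-1$. This completes the induction, and \eqref{eq:diam} gives the second claim.
\end{proof}

\section{Regret for the Players}\label{app:regret}
\subsection{Proof Outline}
We first define the event $\cE$. On this event the regressions are accurate for true parameters (Lemma~\ref{lem:reg}), so true parameters pass every test (Lemma~\ref{lem:test}). These two facts give optimism and the bound on the gap. A determinant argument then bounds the number of phases.

\subsection{Base Results}
For the analysis, extend each trial to $K$ independent episodes of $\pi^j$, with the sets and matrices of the phase held fixed. The algorithm sees only the first $n_j$ of them. For a sample $(z,r,x')$ from step $h$, define the noise
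\[
\xi(m,\sigma,u)=r_m+\phi_{h+1}(x',\sigma)^\top u-(\cT^\sigma_{m,h}u)(z).
\]
Define also the expected Gram matrix of phase $j$, and the total Bellman error of a trial episode:
\[
\bar\Lambda^j_h=\lambda I+\sum_{i<j}n_i\,\E_{\pi^i}\big[\phi_h(z_h)\phi_h(z_h)^\top\big],\qquad
D_m=\sum_{h=1}^H\big(\bar Q_{m,h}(z_h)-r_{m,h}-\bar V_{m,h+1}(x_{h+1})\big).
\]
Under $\pi^j$ we have $\E[\bar Q_{m,h}(z_h)\mid x_h]=\bar V_{m,h}(x_h)$. The sum telescopes in expectation, so $\E_{\pi^j}[D_m]$ equals the term (II) in \eqref{eq:split}.

Let $\cE$ be the event that the following statements hold for every completed replay data set and every trial, and for all $h$, all players $m,m'$, all $u\in\Theta_{m',h+1}$ and all $n\le K$.
\begin{enumerate}[label=(E\arabic*)]
\item $\big\|\sum_\tau\phi_\tau\,\xi_\tau(m',\sigma(m,\theta),u)\big\|_{\Lambda_h^{-1}}\le16H\sqrt{d\iota}$ for all $\theta\in\cN$.
\item $\Lambda_h\succeq\bar\Lambda_h/2$.
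\item $\sum_{t\le n}\|\phi_t\|^2_{\bar\Lambda_h^{-1}}\le2n\,\E_{\pi^j}\|\phi_h(z_h)\|^2_{\bar\Lambda_h^{-1}}+1$.
\item $\big\|\sum_{t\le n}y_t\,\xi_t(m',\sigma_t,u)\big\|\le\beta\sqrt n$, where $y_t$ and $\sigma_t$ belong to the pair $(m,h)$.
\item $n\,\E_{\pi^j}[D_m]\le\sum_{t\le n}D_{m,t}+H\beta\sqrt n$.
\end{enumerate}

\begin{lem}\label{lem:event}
$\Pr(\cE)\ge1-p$.
\end{lem}
The proof is in Appendix~\ref{app:event}.

\begin{lem}\label{lem:reg}
On $\cE$, let $\sigma=\sigma(m,\theta)$ with $\theta\in\cN$, and let $u\in\Theta_{m',h+1}$. If $\|w\|\le B$ and $\sup_z|(\cT^\sigma_{m',h}u)(z)-\phi_h(z)^\top w|\le2\zeta$, then
\[
\|\hat r_{m',h}+M_h^\sigma u-w\|_{\Lambda_h}\le\beta .
\]
\end{lem}
\begin{proof}
Let $b_\tau=(\cT^\sigma_{m',h}u)(z_\tau)-\phi_\tau^\top w$ and $\xi_\tau=\xi_\tau(m',\sigma,u)$. By \eqref{eq:ls},
\[
\hat r_{m',h}+M_h^\sigma u-w=\Lambda_h^{-1}\Big(\sum_\tau\phi_\tau\xi_\tau+\sum_\tau\phi_\tau b_\tau-\lambda w\Big).
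\]
We bound the three terms in the bracket in the $\Lambda_h^{-1}$-norm. The first is at most $16H\sqrt{d\iota}$ by (E1). Since $\sum_\tau\phi_\tau\phi_\tau^\top\preceq\Lambda_h$, the second is at most $(\sum_\tau b_\tau^2)^{1/2}\le2\eta\sqrt K+2$. The third is at most $\sqrt\lambda B=8H\sqrt{d\iota}$. The total is at most $\beta$.
\end{proof}

\begin{lem}\label{lem:test}
On $\cE$, consider the statistics of any pair $(m,h)$ after $n\le n_j$ episodes of trial $j$. Then $\|g_{m'}+Gu\|\le\gamma\sqrt n$ for every player $m'$ and every $u\in\Theta_{m',h+1}$.
\end{lem}
\begin{proof}
Let $v_t$ be the vector that Lemma~\ref{lem:closure} gives for $m'$, $u$ and $\sigma_t$. By \eqref{eq:err},
\[
c_{m',t}+e_t^\top u=\phi_t^\top\big(\hat r_{m',h}+M_h^{\sigma_t}u-v_t\big)+\big(\phi_t^\top v_t-(\cT^{\sigma_t}_{m',h}u)(z_t)\big)-\xi_t(m',\sigma_t,u).
\]
By Lemma~\ref{lem:reg}, the first term has absolute value at most $\beta\|\phi_t\|_{\Lambda_h^{-1}}$. The second has absolute value at most $2\zeta$.

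The trial did not end before episode $n$, and $\|\phi_n\|^2_{\Lambda_h^{-1}}\le1$. Hence $\sum_{t\le n}\|\phi_t\|^2_{\Lambda_h^{-1}}\le7$. Lemma~\ref{lem:cuts} gives $\|y_t\|\le\sqrt2$. Multiply the display by $y_t$ and sum over $t$. By (E4) and \eqref{eq:facts},
\[
\|g_{m'}+Gu\|\le\sqrt2\,\beta\sqrt{7n}+2\sqrt2\,\zeta n+\beta\sqrt n\le(\sqrt{14}+\sqrt2+1)\beta\sqrt n\le\gamma\sqrt n .\qedhere
\]
\end{proof}

We need one more inequality. By \eqref{eq:qbar} and \eqref{eq:stage}, every $w\in\cC_{m,h}$ satisfies
\begin{equation}\label{eq:dom}
\max_{s_m}\ \phi_h\big(x,(s_m,\pi_{h,-m})\big)^\top w\ \le\ \bar V_{m,h}(x)\qquad\text{for all }x .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:opt}}
Initially $\Theta_{m,h}\subseteq\cW_{m,h}$. By Lemma~\ref{lem:test}, no cut removes a true parameter. This proves the first claim.

Fix a phase, and let $\pi$ be the policy under construction. Put $w^\dagger_{m,H+1}=0$. Once $\pi_{h+1},\dots,\pi_H$ are built, the function $Q^{\dagger,\pi}_{m,h}$ is defined. Choose $w^\dagger_{m,h}\in\Theta_{m,h}$ that represents it within $\zeta$. We show by backward induction that $w^\dagger_{m,h}\in\cC_{m,h}$ for all $m$. This also shows that the confidence sets are nonempty.

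The claim holds at step $H+1$. Suppose that it holds at step $h+1$. Put $\theta=w^\dagger_{m,h+1}$ and $\sigma=\sigma(m,\theta)$. By \eqref{eq:br} and the definition of $\sigma$,
\[
\big|\phi_{h+1}(x,\sigma)^\top\theta-V^{\dagger,\pi}_{m,h+1}(x)\big|\le\zeta\quad\text{for all }x .
\]
So $\cT^\sigma_{m,h}\theta$ is within $\zeta$ of $Q^{\dagger,\pi}_{m,h}$, and within $2\zeta$ of $\phi_h^\top w^\dagger_{m,h}$. Lemma~\ref{lem:reg}, with $m'=m$ and $u=\theta$, shows that $w^\dagger_{m,h}$ satisfies the inequality in \eqref{eq:conf}. It also lies in $\cW_{m,h}$. Hence $w^\dagger_{m,h}\in\cC_{m,h}$.

Finally, \eqref{eq:br} and \eqref{eq:dom} with $w=w^\dagger_{m,1}$ give $V^{\dagger,\pi}_{m,1}\le\bar V_{m,1}+\zeta$ at every state. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}
If $n_j=1$, the claim holds because gaps are at most $H\le\kappa$. Otherwise let $n=n_j-1\ge n_j/2$. The trial continued after episode $n$. At that time, every pair $(m,h)$ therefore satisfied
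\begin{equation}\label{eq:nostop}
\|G\Sigma^{-1/2}\|_F\le\gamma\sqrt n,\qquad\sum_{t\le n}\|\phi_t\|^2_{\Lambda_h^{-1}}<6,
\end{equation}
where $\Sigma=\Sigma_{h+1}$. Fix such a pair. The successor of $w_t$ is $\theta_t\in\cC_{m,h+1}$. By \eqref{eq:conf} and \eqref{eq:dom},
\[
\bar Q_{m,h}(z_t)\le\phi_t^\top\big(\hat r_{m,h}+M_h^{\sigma_t}\theta_t\big)+\beta\|\phi_t\|_{\Lambda_h^{-1}},\qquad
\bar V_{m,h+1}(x'_t)\ge\phi_{h+1}(x'_t,\sigma_t)^\top\theta_t .
\]
Subtracting gives
\begin{equation}\label{eq:delta}
\bar Q_{m,h}(z_t)-r_{m,t}-\bar V_{m,h+1}(x'_t)\le\beta\|\phi_t\|_{\Lambda_h^{-1}}+c_{m,t}+e_t^\top\theta_t .
\end{equation}

Take any $u\in\Theta_{m,h+1}$. Let $G_0=\sum_te_t^\top$ be the first row of $G$, and let $G_1$ be the remaining $d\times d$ block. By \eqref{eq:G}, $\rho\tr(G_1\Sigma^{-1/2})=\sum_te_t^\top(\theta_t-\theta^\circ)$. Therefore
\begin{equation}\label{eq:trace}
\sum_{t\le n}(c_{m,t}+e_t^\top\theta_t)=\sum_{t\le n}(c_{m,t}+e_t^\top u)+G_0(\theta^\circ-u)+\rho\tr\big(G_1\Sigma^{-1/2}\big).
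\end{equation}
The first term on the right is the first coordinate of $g_m+Gu$. By Lemma~\ref{lem:test}, it is at most $\gamma\sqrt n$. Both $\theta^\circ$ and $u$ lie in $\cW_{m,h+1}$, so by Lemma~\ref{lem:cuts} the second term is at most $\rho\|G_0\Sigma^{-1/2}\|$. The third is at most $\rho\sqrt d\,\|G_1\Sigma^{-1/2}\|_F$. By the Cauchy--Schwarz inequality, the last two terms together are at most $\rho\sqrt{d+1}\,\|G\Sigma^{-1/2}\|_F$.

Combining \eqref{eq:nostop}, \eqref{eq:delta} and \eqref{eq:trace}, we obtain
\[
\sum_{t\le n}\big(\bar Q_{m,h}(z_t)-r_{m,t}-\bar V_{m,h+1}(x'_t)\big)\le\beta\sqrt{6n}+\big(1+\rho\sqrt{d+1}\big)\gamma\sqrt n\le50\,d\beta\sqrt{n\iota}.
\]
Sum this over $h$, and use \eqref{eq:split}, Lemma~\ref{lem:opt} and (E5). Since $n\zeta\le\beta\sqrt n$,
\[
n\,\Gap_m(\pi^j)\le n\zeta+H\beta\sqrt n+50\,dH\beta\sqrt{n\iota}\le52\,dH\beta\sqrt{n\iota}.
\]
The lemma follows from $n\ge n_j/2$ and $52\sqrt2<75$. \qed

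\subsection{Proof of Lemma~\ref{lem:phases}}
By Lemma~\ref{lem:cuts}, at most $H(3d\iota-1)$ trials end with a cut. Suppose instead that trial $j$ ends because $\sum_{t\le n_j}\|\phi_t\|^2_{\Lambda_h^{-1}}\ge6$ at step $h$. By (E2), the same sum with $\bar\Lambda_h^j$ in place of $\Lambda_h$ is at least $3$. Then (E3) gives
\[
n_j\,\E_{\pi^j}\|\phi_h(z_h)\|^2_{(\bar\Lambda_h^j)^{-1}}\ge1,\qquad\text{and so}\qquad\det\bar\Lambda_h^{j+1}\ge2\det\bar\Lambda_h^j .
\]
The matrices $\bar\Lambda_h^j$ increase with $j$ and lie between $\lambda I$ and $(\lambda+K)I$. For each $h$, this can therefore happen at most $d\log_2(1+K)\le3d\iota-1$ times. Adding one unfinished phase gives $J\le2H(3d\iota-1)+1\le6dH\iota$. \qed

\section{Proof of Lemma~\ref{lem:event}}\label{app:event}
We show that each of the five statements fails with probability at most $p/5$, using the inequalities of Appendix~\ref{app:support}. For $u\in\Theta_{m',h+1}$, the variable $r_{m'}+\phi_{h+1}(x',\sigma)^\top u$ lies in $[-\zeta,H+\zeta]$. This interval has length at most $5H$.

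\textbf{(E1).} Condition on the history before the replay for step $h$. This fixes $\pi_{h+1}$, and hence every $\sigma(m,\theta)$. It also fixes the replay schedule and whether it will be completed. Condition further on all the pairs $z_\tau$. The noises are then independent and centered.

Apply Lemma~\ref{lem:azuma} with $a_\tau=\Lambda_h^{-1/2}\phi_\tau$, $R=1$, $L=5H$ and $\delta=p/(5TN^2|\cN|^2)$. Since $\log(5^d/\delta)\le5d\iota$, the resulting bound is at most $5H\sqrt{10d\iota}\le16H\sqrt{d\iota}$. Take a union bound over the phase and $(h,m,m',\theta,u)$.

\textbf{(E2).} Condition on the history before the replay, and put $A=\bar\Lambda_h=\E[\Lambda_h]$. Then $A^{-1/2}\Lambda_hA^{-1/2}$ has mean $I$. It is the sum of the independent matrices $A^{-1/2}\phi_\tau\phi_\tau^\top A^{-1/2}$ and of $\lceil\lambda\rceil$ copies of $\lambda A^{-1}/\lceil\lambda\rceil$. Each summand has norm at most $1/\lambda$. By Lemma~\ref{lem:chernoff} and a union bound, the failure probability is at most $Tde^{-\lambda/8}\le p/5$.

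For the remaining statements, condition on the history before the trial. The episodes of the extended trial are then independent and identically distributed.

\textbf{(E3).} The variables $X_t=\lambda\|\phi_t\|^2_{\bar\Lambda_h^{-1}}$ lie in $[0,1]$, so $\E e^{X_t}\le e^{2\E X_t}$. Markov's inequality gives $\Pr(\sum_{t\le n}X_t>2n\E X_1+\lambda)\le e^{-\lambda}$. The union bound over the phase, $h$ and $n$ gives $TKe^{-\lambda}\le p/5$.

\textbf{(E4).} Both $y_t$ and $\sigma_t$ are functions of $z_t$. Given $z_t$ and the earlier episodes, $\xi_t(m',\sigma_t,u)$ is centered. By Lemma~\ref{lem:cuts}, $\|y_t\|\le\sqrt2$ in every run.

Apply Lemma~\ref{lem:azuma} with $a_t=y_t$, $R=\sqrt{2n}$, $L=5H$ and $\delta=p/(5TKN^2|\cN|)$. Since $\log(5^{d+1}/\delta)\le5d\iota$, the resulting bound is at most $5H\sqrt{20nd\iota}\le\beta\sqrt n$. Take a union bound over the phase and $(h,m,m',u,n)$.

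\textbf{(E5).} We have $|D_{m,t}|\le H(2B+1)\le5H^2\sqrt d$. By Hoeffding's inequality, $n\E[D_m]-\sum_{t\le n}D_{m,t}$ exceeds $10H^2\sqrt{nd\iota}$ with probability at most $e^{-2\iota}$. This threshold is at most $H\beta\sqrt n$. The union bound over the phase, $m$ and $n$ gives $K^2Ne^{-2\iota}\le p/5$. \qed

\section{Supporting Results}\label{app:support}
The first result is a standard consequence of the Azuma--Hoeffding inequality.
\begin{lem}\label{lem:azuma}
Let $\xi_1,\dots,\xi_n$ be martingale differences, each lying in a predictable interval of length $L$. Let $a_t\in\R^D$ be predictable, with $\sum_ta_ta_t^\top\preceq R^2I$ almost surely. With probability at least $1-\delta$,
\[
\Big\|\sum_ta_t\xi_t\Big\|\le LR\sqrt{2\log(5^D/\delta)} .
\]
\end{lem}
\begin{proof}
For a unit vector $v$, Hoeffding's lemma shows that $\exp\big(s\sum_tv^\top a_t\xi_t-s^2L^2\sum_t(v^\top a_t)^2/8\big)$ is a supermartingale for every $s$. Hence $\Pr(\sum_tv^\top a_t\xi_t>x)\le\exp(-2x^2/(L^2R^2))$. The unit sphere has a $\frac12$-net of size at most $5^D$. The norm of a vector is at most twice its largest inner product with a point of this net. A union bound finishes the proof.
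\end{proof}

\begin{lem}[Matrix Chernoff bound, {\citealp[Theorem~1.1]{tropp}}]\label{lem:chernoff}
Let $X_i$ be finitely many independent $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\E X_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.
\end{lem}

\section{Why Do the Other Conditions Fail? Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\textbf{The games.} Both players have actions $\{0,1\}$. Let $L=H-2$. A game is indexed by a string $b^*\in\{0,1\}^L$ and an action $a^*\in\{0,1\}$.

During steps $1,\dots,L$, the state is the list of the follower's past actions. At step $H-1$ the state is $\mathsf{open}$ if the follower has played $b^*$, and $\mathsf{closed}$ otherwise. At step $H$ the state is $\mathsf{in}$ if the follower played $1$ at $\mathsf{open}$, and $\mathsf{out}$ otherwise. Rewards are zero before step $H$. At step $H$ we set $r_f=1-r_l$, where
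\[
\text{(a)}\quad r_l=\tfrac12-\tfrac12\,\mathbf 1\{x=\mathsf{in}\}\,b\,\mathbf 1\{a\ne a^*\},\qquad\qquad
\text{(b)}\quad r_l=\tfrac12+\tfrac12\,\mathbf 1\{x=\mathsf{in}\}\,b\,(-1)^{a+a^*}.
\]
The features below do not depend on $(a^*,b^*)$. Dividing them by $\sqrt2$ makes their norms at most $1$.

\textbf{Condition (a).} Let $\phi_h=(1,0,0)$ for $h\le L$, and
\[
\phi_{H-1}=\big(1,\ b\,\mathbf 1\{x=\mathsf{open}\},\ 0\big),\qquad
\phi_H=\big(1,\ b\,\mathbf 1\{x=\mathsf{in},a=0\},\ b\,\mathbf 1\{x=\mathsf{in},a=1\}\big).
\]
At the last two steps, the $Q$-functions of every joint policy are linear. Under $\pi^*$, the leader always plays $a^*$. The follower plays $0$ before step $H$ and $1$ at step $H$. This is subgame perfect, and all state values equal $\frac12$.

If the leader follows $\pi^*$, all values at step $H$ equal $\frac12$, whatever the follower does. If the follower follows $\pi^*$, all values at step $H-1$ equal $\frac12$, whatever the leader does. In both cases $Q^\pi_{m,h}\equiv\frac12$ for $h\le L$, which is linear.

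\textbf{Condition (b).} Let $\phi_h=(1,0)$ for $h<H$, and $\phi_H=(1,\ b(-1)^a\mathbf 1\{x=\mathsf{in}\})$. The reward at step $H$ is linear. For every $\theta$, we have $\max_a\min_b\,b(-1)^a\theta_2=0$. Hence $\max_a\min_b\phi_h(x,a,b)^\top\theta=\theta_1$ at every step and state. All backups before step $H$ are therefore constant, and so they are linear.

\textbf{The regret.} In both families, the follower can reach $\mathsf{in}$ and then play $b=\mathbf 1\{a\neq a^*\}$. On episodes that miss $\mathsf{open}$, it receives exactly $\frac12$. Let $q(\pi)$ be the probability that the leader plays $a\ne a^*$ at $\mathsf{in}$. Then
\[
\Gap_f(\pi)\ge\tfrac12\,q(\pi)-\tfrac12\,\mathrm{Pr}_\pi(b_{1:L}=b^*).
\]
Draw $(a^*,b^*)$ uniformly. Couple the run with a reference run in which every string leads to $\mathsf{closed}$. The reference run is independent of $(a^*,b^*)$.

Let $F_k$ be the event that $b^*$ is not played in the first $k-1$ reference episodes. Then $\Pr(F_k)\ge1-(k-1)2^{-L}$, and on $F_k$ the two runs use the same policy in episode $k$. The action $a^*$ is independent of $b^*$ and the reference run, so $\E[q(\pi^{(k)})\mathbf 1_{F_k}]=\Pr(F_k)/2$. The reference policy plays $b^*$ with average probability $2^{-L}$. Since gaps are nonnegative,
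\[
\E\,\Gap_f(\pi^{(k)})\ge\tfrac14\Pr(F_k)-\tfrac12\,2^{-L}\ge\tfrac14\big(1-(k+1)2^{-L}\big)\ge\tfrac18\qquad\text{for }k\le2^{L-2}.
\]
Sum over $k\le\min\{K,2^{H-4}\}$. Some game has expected regret at least the average over the family. \qed

\section{Proof of Corollary~\ref{cor:pac}}
Work on $\cE$. The proof of Theorem~\ref{thm:main} gives $K=\sum_jk_j\le HJ^2\max_jn_j$. By Lemma~\ref{lem:gap},
\[
\max_m\Gap_m(\hat\pi)\le\kappa J\sqrt{H/K}.
\]
Substituting $\kappa$, $\beta$ and $J\le6dH\iota$ gives the stated bound. \qed

\end{document}
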